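\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\mX}{\mathrm{X}}
\newcommand{\mU}{\mathrm{U}}
\newcommand{\mB}{\mathrm{B}}
\newcommand{\mD}{\mathrm{D}}
\newcommand{\mI}{\mathrm{I}}
\newcommand{\mM}{\mathrm{M}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
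\newcommand{\vz}{\mathbf{z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cmt}{\par\smallskip\noindent{\bf Comment.} }

\title{Optimal Data Rejection For Tight $\ell_2$ Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
How many rows of $\mX\in\R^{n\times d}$ can be discarded, without seeing the labels $\vy$, if unweighted least squares on the rest must be a $(1+d/n)$-approximation in expectation? Gittens and Magdon-Ismail discard $n/(d+\sqrt n)$ rows and ask whether $\Omega(n)$ is possible. We show that the answer is $2\sqrt{nd}-\Theta(d)$. An $O(nd^2)$-time algorithm discards $\lfloor2\sqrt{nd}\rfloor-11d$ rows, and for $n\ge4d$ no algorithm can guarantee more than $2\sqrt{nd}-2d$, even if it sees $\vy$. If the surviving rows may be given weights in $[1,\rho]$, for any fixed $\rho>1$, the same algorithm discards $\Omega(n)$ rows once $n/d$ is large.
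\end{abstract}

\section{Introduction}

Inputs are often cheap to collect, while every label has to be paid for. A large data set is collected for its accuracy, so a scheme that saves labels should not give that accuracy away. We determine how many labels can be saved on these terms.

The data matrix $\mX\in\R^{n\times d}$ has rows $\vx_1\tp,\ldots,\vx_n\tp$, the labels are $\vy\in\R^n$, and $\vw_*$ minimizes $\norm{\mX\vw-\vy}^2$. A random $\vw$ is a $(1+\epsilon)$-approximation if
\begin{equation}\label{eq:approx}
\Exp[\norm{\mX\vw-\vy}^2]\le(1+\epsilon)\norm{\mX\vw_*-\vy}^2 .
\end{equation}
Following Gittens and Magdon-Ismail \cite{GM}, the approximation is \emph{tight} if $\epsilon=d/n$, the scale of the statistical error in $\vw_*$ itself. They study \emph{data rejection}: discard a set $A$ of rows chosen obliviously to $\vy$, and let $\vw_A^-$ be the simple (unweighted) regression on the surviving rows. Their main theorem \cite[Theorem 3.1]{GM} discards $k<n/d$ rows and achieves \eqref{eq:approx} with
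\begin{equation}\label{eq:GM}
\epsilon=\frac{dk^2}{(n-dk)^2}.
\end{equation}
This is tight at $k=n/(d+\sqrt n)$. We replace \eqref{eq:GM} by a bound of the optimal order, and find the largest tight $k$ to within an additive $O(d)$.

\medskip
{\bf Notation.}
Throughout, $n>d$ and $\mX$ has rank $d$. The columns of $\mU\in\R^{n\times d}$ are an orthonormal basis for the column space of $\mX$. Its rows $\vu_i\tp$ give the leverage scores $\ell_i=\norm{\vu_i}^2$, which sum to $d$. We write $\delta=d/n$, $\eta=\sqrt{d/n}$ and $(t)_+=\max\{t,0\}$. The semidefinite order is $\succeq$. Runtimes count arithmetic operations.

The residual $\vr=\vy-\mX\vw_*$ satisfies $\mU\tp\vr=\mathbf0$. The \emph{excess error} of $\vw$ is
\[
\cE(\vw)=\norm{\mX\vw-\vy}^2-\norm{\vr}^2=\norm{\mX(\vw-\vw_*)}^2,
\]
so \eqref{eq:approx} reads $\Exp[\cE(\vw)]\le\epsilon\norm{\vr}^2$. If $\vw$ minimizes $\sum_{i\notin A}\omega_i(\vx_i\tp\vw-y_i)^2$ for row weights $\omega_i>0$, the normal equations give
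\begin{equation}\label{eq:excess}
\cE(\vw)=\Big\|\Big(\sum_{i\notin A}\omega_i\vu_i\vu_i\tp\Big)^{-1}\sum_{i\notin A}\omega_ir_i\vu_i\Big\|^2 .
\end{equation}
Simple regression has $\omega_i=1$. We always require the surviving rows to have rank $d$. This is necessary for an oblivious algorithm. If they all annihilate some $\va\ne\mathbf0$, it cannot distinguish $\vy=\mathbf0$ from $\vy=\mX\va$, yet \eqref{eq:approx} demands zero error on both.

\subsection{Weighted and Unweighted $\ell_2$ Regression}

Earlier guarantees for arbitrary labels fall into three groups.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item {\bf Sample and reweight.}
Leverage score sampling \cite{DMM} and leveraged volume sampling \cite{DWH} build small weighted coresets. Chen and Price \cite{CP} obtain \eqref{eq:approx} from $O(d/\epsilon)$ labels. At $\epsilon=d/n$ this bound is $O(n)$, which certifies no saving.

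\item {\bf Sample and do not reweight.}
Simple regression on $d$ volume-sampled rows is a $(d+1)$-approximation \cite{DW}. Rhee, Byun and Seo \cite{RBS} recently treated every sample size. With $k$ rows omitted they get $\epsilon=dk/(n-d)$, which is sharp for volume sampling and exceeds $d/n$ even at $k=1$. Borodow \cite{Bor} studies the leading constants for unweighted selection when leverage is bounded and rows may be repeated. We make no assumption on leverage, and repetition is for us a form of weighting.

\item {\bf Reject data.}
The closest work is \cite{GM}, and to our knowledge \eqref{eq:GM} is the best previous guarantee in the tight regime. The set $A$ is drawn with a probability that depends on the spectral norm of the corresponding rows of $\mU$. The runtime bound for the sampler grows with the average of $1/\ell_i$, which can be arbitrarily large.
\end{enumerate}
Our improvement rests on three tools.
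\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item A rounding procedure that turns fractional deletions into actual deletions, while the spectrum of the surviving data stays above a fixed barrier.
\item Deletion probabilities that decrease linearly with leverage. They are chosen so that bias and variance cannot both be large on the same row.
\item A data set on which the effects of many small deletions all point the same way.
\end{enumerate}
Tool (i) combines two known ideas. Spectral barriers are due to Batson, Spielman and Srivastava \cite{BSS}, with randomized versions in \cite{LS,CP,CD}. Deleting a row with probability proportional to one minus its current leverage, which cancels the Sherman--Morrison denominator, comes from reverse iterative volume sampling \cite{DW}. The regularized version in \cite{DWridge} shifts the Gram matrix up, whereas we shift it down. The constant produced by (ii) is the Kantorovich constant, familiar from the efficiency of ordinary least squares \cite{BW}. The data in (iii) joins the simplex example of \cite{DW} with a split into heavy and light rows, as used against volume sampling in \cite{DWH}.

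\medskip\noindent{\bf Lower Bounds.}
As explained in \cite{GM}, the coreset lower bounds of \cite{BDM} leave room to discard a constant fraction of the data. For unweighted selection with a fixed budget from arbitrarily large data sets, the worst-case excess error is known not to decay with the budget (see \cite{Bor} and its references). Neither fact says what happens when almost all of the $n$ rows are kept.

\subsection{Our results}

Our main result is Theorem~\ref{thm:k}. For $n\ge64d$ and $k\le n/9$, an oblivious algorithm always discards at least $k$ rows, and
\begin{equation}\label{eq:main}
\Exp[\norm{\mX\vw_A^--\vy}^2]\le
\left(1+\frac{k^2+4dk}{4\,(n-3k-4\sqrt{nd})^2}\right)\norm{\mX\vw_*-\vy}^2 .
\end{equation}
The estimator is the same as in \eqref{eq:GM}. The numerator drops from $dk^2$ to $k^2/4+dk$, and the range of $k$ no longer shrinks with $d$. Both terms are necessary (Section~\ref{sec:lower}). For $k,d=o(n)$, the excess in \eqref{eq:main} is optimal within a factor $2+o(1)$, and within $1+o(1)$ if $k/d$ tends to $0$ or $\infty$. The expected runtime is $O(nd^2)$ for every $\mX$.

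Let $k_*(n,d)$ be the largest $k$ such that, for every $\mX$, some oblivious rule always discards at least $k$ rows and makes $\vw_A^-$ a tight approximation for every $\vy$. The bound from \cite{GM} is $k_*\ge\lfloor n/(d+\sqrt n)\rfloor$, which is below $\sqrt n$. Theorems~\ref{thm:tight} and~\ref{thm:lower} give, for all $n\ge4d$,
\begin{equation}\label{eq:kstar}
\lfloor2\sqrt{nd}\rfloor-11d\ \le\ k_*(n,d)\ \le\ 2\sqrt{nd}-2d .
\end{equation}
So for simple regression, the answer to the question in \cite{GM} of saving $\Omega(n)$ labels is no.

The answer becomes yes with any fixed amount of reweighting. Allow row weights in $[1,1+\sigma]$, with $0<\sigma\le1$. By Theorems~\ref{thm:lower} and~\ref{thm:weights}, as $n/d\to\infty$ the fraction of labels that can be saved with tight approximation lies between
\begin{equation}\label{eq:weights}
\frac{\sigma}{1+\sigma}-\frac{\sigma^2}{4}-o(1)
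\qquad\text{and}\qquad
\frac{\sigma}{1+\sigma}+o(1).
\end{equation}

Here is the intuition for \eqref{eq:kstar}. Delete row $i$ with probability $\pi_i\in[0,p]$, independently, and ignore the matrix inverse in \eqref{eq:excess}. Because $\mU\tp\vr=\mathbf0$, the bias $\sum_i\pi_ir_i\vu_i$ does not change when $p/2$ is subtracted from every $\pi_i$. Squared bias plus variance is then at most $\sum_i[(\pi_i-p/2)^2+\pi_i\ell_i]r_i^2$. The choice $\pi_i=(p-\ell_i)_+$ makes every bracket equal to $p^2/4$ and deletes at least $pn-d$ rows on average. This suggests $p=2\sqrt{d/n}$. The proof has to control the inverse, and guarantee the count, without losing the constant.

\medskip
{\bf Remainder of the paper.}
After a short discussion, Section~\ref{sec:round} analyzes the rounding and Section~\ref{sec:upper} applies it to simple regression. Sections~\ref{sec:lower}, \ref{sec:weights} and~\ref{sec:time} cover lower bounds, row weights and runtime.

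\subsection{Discussion}

It is suggested in \cite{GM} that chaining the $k=1$ case of \eqref{eq:GM} might discard half the data, and remarked without proof that a constant fraction can be discarded when $d=1$. By \eqref{eq:kstar}, neither holds for simple regression on worst-case data. One deletion can move the fit by about $\norm{\vr}/(2n)$, and $k$ deletions can all move it in one direction. The displacements add before they are squared.

Another question in \cite{GM} is whether rejection competes with coresets when $\epsilon$ is constant. For simple regression it does not. For fixed $\epsilon<1/3$ and $n/d\to\infty$, Theorems~\ref{thm:relaxed} and~\ref{thm:lower} show that the fraction of rows that must survive in the worst case tends to exactly $(\sqrt{1+\epsilon}-\sqrt\epsilon)^2$. This still discards $\Theta(n)$ rows, where \eqref{eq:GM} discards $O(n/d)$.

Our bounds are meant for $n\gg d$. The left side of \eqref{eq:kstar} is vacuous for $n\le30d$, and \eqref{eq:GM} remains better than \eqref{eq:main} at $k=1$. We leave open the coefficient of $d$ in \eqref{eq:kstar} and the $\sigma^2$ term in \eqref{eq:weights}.

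\section{Reducing Label Complexity One Row at a Time}\label{sec:round}

We describe the rounding for arbitrary vectors $\vv_1,\ldots,\vv_n\in\R^d$. For simple regression, $\vv_i=\vu_i$. A state $\vs\in[0,1]^n$ records how much of each row is present. Given a barrier $\theta>0$ and a vector $\vb\in\R^n$, define
\[
\mB(\vs)=\sum_is_i\vv_i\vv_i\tp-\theta\mI,
\qquad
\vz(\vs)=\sum_is_ib_i\vv_i .
\]
The vector $\vb$ will be the residual, and it appears only in the analysis.

The algorithm takes probabilities $\pi_i\in[0,1)$ and a partition of the rows into groups, with $\sum_{i\in G}\pi_i\le1$ for every group $G$. The initial state is $s_i^0=1-\pi_i$. We require $\mB_0=\mB(\vs^0)\succ0$.
\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
{\bf Rounding.} Start from $\vs=\vs^0$. For each group $G$ in turn, do one round:
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item Restore the group: set $s_i\gets1$ for all $i\in G$.
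\item Independently of the past, \emph{nominate} at most one row of $G$, choosing row $i$ with probability $\pi_i$.
\item If $i$ is nominated, compute $h_i=\vv_i\tp\mB(\vs)^{-1}\vv_i$. With probability $\min\{1,h_i\}$, \emph{spare} the row. Otherwise set $s_i\gets0$.
\end{enumerate}
After the last round, return $A=\{i:s_i=0\}$.
\end{minipage}}
\end{center}
The first lemma analyzes one round.

\begin{lemma}\label{lem:step}
Every state reached has $\mB(\vs)\succ0$. For any fixed $\vb\in\R^n$ and $\vg\in\R^d$, let
\[
\Psi(\vs)=\sum_is_ib_i^2-(\vz(\vs)+\vg)\tp\mB(\vs)^{-1}(\vz(\vs)+\vg).
\]
If a round starts at $\vs$ and ends at $\vs''$, then $\Exp[\Psi(\vs'')\mid\vs]\ge\Psi(\vs)$.
\end{lemma}
\begin{proof}
Suppose $\mB(\vs)\succ0$, and let $\vs'$ be the state after step 1. Then $\mB'=\mB(\vs')\succeq\mB(\vs)$. Row $i$ is deleted only if $h_i=\vv_i\tp(\mB')^{-1}\vv_i<1$, and then $\mB'-\vv_i\vv_i\tp\succ0$. The first claim follows by induction.

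Completing the square shows that $\Psi(\vs)=\min_\va F_\vs(\va)$, where
\[
F_\vs(\va)=\sum_is_i(b_i-\vv_i\tp\va)^2-\theta\norm{\va}^2-2\vg\tp\va .
\]
Let $\va'$ minimize $F_{\vs'}$ and put $e_i=b_i-\vv_i\tp\va'$. Step 1 raised $s_i$ by $\pi_i$ for each $i\in G$, so
\begin{equation}\label{eq:restore}
\Psi(\vs)\le F_\vs(\va')=\Psi(\vs')-\sum_{i\in G}\pi_ie_i^2 .
\end{equation}
We have $F_{\vs'}(\va'+\vt)=\Psi(\vs')+\vt\tp\mB'\vt$. Hence, if row $i$ is deleted,
\begin{align*}
\Psi(\vs'')&=\Psi(\vs')+\min_\vt\big[\vt\tp\mB'\vt-(e_i-\vv_i\tp\vt)^2\big]\\
&=\Psi(\vs')-e_i^2\big(1+\vv_i\tp(\mB'-\vv_i\vv_i\tp)^{-1}\vv_i\big)
=\Psi(\vs')-\frac{e_i^2}{1-h_i},
\end{align*}
by the Sherman--Morrison formula. This deletion has probability $\pi_i(1-h_i)_+$. If nothing is deleted, then $\vs''=\vs'$. Therefore
\[
\Exp[\Psi(\vs'')\mid\vs]=\Psi(\vs')-\sum_{i\in G:\,h_i<1}\pi_ie_i^2,
\]
which is at least $\Psi(\vs)$ by \eqref{eq:restore}.
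\end{proof}

\noindent
We can now bound the outcome in terms of the initial state alone. Let $\vz_0=\vz(\vs^0)$ and $h_i^0=\vv_i\tp\mB_0^{-1}\vv_i$.

\begin{lemma}\label{lem:round}
The rounding has the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Row $i$ is nominated and spared with probability at most $\pi_ih_i^0$.
\item Let $\mM=\sum_{i\notin A}\vv_i\vv_i\tp$ and $\vz=\sum_{i\notin A}b_i\vv_i$. Then $\mM\succ\theta\mI$ always, and
\[
\Exp[\norm{\mM^{-1}\vz}^2]\le\frac1{4\theta}\Big(\vz_0\tp\mB_0^{-1}\vz_0+\sum_i\pi_ih_i^0b_i^2\Big).
\]
\item If every group is a single row, then for all $t>0$,
\[
\Prob\Big[|A|<\sum_i\pi_i-t\Big]\le\frac1t\Big(\sqrt n+\sum_i\pi_ih_i^0\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Lemma~\ref{lem:step} with $\vb=\mathbf0$ and $\vg=\vv_i$ shows that $\Exp[\vv_i\tp\mB(\vs)^{-1}\vv_i]\le h_i^0$ at the start of every round. Step 1 can only decrease this quadratic form, and the nomination is independent of it. So the probability in question, call it $\gamma_i$, is at most $\pi_ih_i^0$.

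(b) The final state $\vs$ is the indicator of the surviving rows. Thus $\mB=\mM-\theta\mI\succ0$ and $\Exp[s_i]=s_i^0+\gamma_i$. Lemma~\ref{lem:step} with $\vg=\mathbf0$ gives $\Exp[\Psi(\vs)]\ge\Psi(\vs^0)$, which rearranges to
\[
\Exp[\vz\tp\mB^{-1}\vz]\le\vz_0\tp\mB_0^{-1}\vz_0+\sum_i\gamma_ib_i^2 .
\]
Every eigenvalue $\mu$ of $\mM$ satisfies $\mu^2\ge4\theta(\mu-\theta)>0$. Hence $\mM^{-2}\preceq\mB^{-1}/(4\theta)$, and (a) finishes the argument.

(c) Write $|A|=N-J$, where $N$ rows are nominated and $J$ are spared. Then $\sum_i\pi_i-|A|\le|N-\Exp N|+J$. The count $N$ is a sum of $n$ independent indicators, so $\Exp|N-\Exp N|\le\sqrt n$. Now use (a) and Markov's inequality.
\end{proof}

\Cmt The two terms in (b) play the roles of squared bias and variance. The barrier holds with certainty, so no matrix concentration is needed and no factor $\log d$ appears.

\section{Reducing Label Complexity by $2\sqrt{nd}-O(d)$}\label{sec:upper}

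In this section $\vv_i=\vu_i$ and $\vb=\vr$. By \eqref{eq:excess}, Lemma~\ref{lem:round}(b) then bounds the excess error of $\vw_A^-$. There are two free parameters, a deletion rate $p\in(0,1)$ and a leverage threshold $\tau>0$. Set
\begin{equation}\label{eq:params}
\sigma=\frac p{1-p},\qquad
\theta=\frac1{2+\sigma},\qquad
H=(1+\sigma)(2+\sigma),\qquad
\Gamma=\frac H{4\theta}=(1+\sigma)\Big(1+\frac\sigma2\Big)^2,
\end{equation}
and define the \emph{caps}
\begin{equation}\label{eq:caps}
c_i=p\,(1-\ell_i/\tau)_+ .
\end{equation}
Their total $\beta=\sum_ic_i$ satisfies $p(n-d/\tau)\le\beta\le pn$.

\begin{lemma}\label{lem:error}
Suppose $0\le\pi_i\le c_i$ for all $i$. Then $\mB_0\succ0$, $h_i^0\le H\ell_i$, and the output of the rounding satisfies
\[
\Exp[\cE(\vw_A^-)]\le\frac\sigma4\max\{p,\Gamma\tau\}\,\norm{\vr}^2 .
\]
\end{lemma}
\begin{proof}
Write $s_i=1-\pi_i$ and $\mD=\operatorname{diag}(s_i-\theta)$, so that $\mB_0=\mU\tp\mD\mU$. Since
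\[
s_i-\theta\ge\frac1{1+\sigma}-\frac1{2+\sigma}=\frac1H,
\]
we have $\mB_0\succeq\mI/H$ and $h_i^0\le H\ell_i$.

Because $\mU\tp\vr=\mathbf0$, we may write $\vz_0=\sum_i(s_i-2\theta)r_i\vu_i=\mU\tp(\mD-\theta\mI)\vr$. The matrix $\mD^{1/2}\mU\mB_0^{-1}\mU\tp\mD^{1/2}$ is an orthogonal projection, so $\vz_0\tp\mB_0^{-1}\vz_0\le\norm{\mD^{-1/2}(\mD-\theta\mI)\vr}^2$. Lemma~\ref{lem:round}(b) gives
\begin{equation}\label{eq:rowwise}
\Exp[\cE(\vw_A^-)]\le\sum_i\left[\frac{(s_i-2\theta)^2}{4\theta(s_i-\theta)}+\Gamma\pi_i\ell_i\right]r_i^2 .
\end{equation}

Fix $i$ and define $a=\pi_i/(\sigma s_i)$, so that $s_i=1/(1+\sigma a)$. From $p\le\sigma s_i\le\sigma$ we get
\[
\pi_i/\sigma\le a\le\pi_i/p\le(1-\ell_i/\tau)_+ .
\]
Thus $a\in[0,1]$, and either $a=0$ or $\ell_i\le\tau(1-a)$. In both cases,
\begin{equation}\label{eq:var}
\Gamma\pi_i\ell_i\le\frac\sigma4\,\Gamma\tau\cdot4a(1-a).
\end{equation}
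For the other term, $s_i-2\theta=\sigma(1-2a)s_i\theta$ and $s_i-\theta=(1+\sigma(1-a))s_i\theta$. Hence
\begin{equation}\label{eq:bias}
\frac{(s_i-2\theta)^2}{4\theta(s_i-\theta)}
=\frac{\sigma^2(1-2a)^2}{4(1+\sigma a)(1+\sigma(1-a))}
\le\frac{\sigma^2(1-2a)^2}{4(1+\sigma)}
=\frac\sigma4\,p\cdot(1-2a)^2 .
\end{equation}
Since $4a(1-a)+(1-2a)^2=1$, adding \eqref{eq:var} and \eqref{eq:bias} bounds every bracket in \eqref{eq:rowwise} by $\frac\sigma4\max\{p,\Gamma\tau\}$.
\end{proof}

\noindent
To guarantee the number of discarded rows, we choose groups that make the number of nominations deterministic.
\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
{\bf Discarding at least $k$ rows.} Given $p$ and $\tau$:
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item Scan the rows, closing a group as soon as its caps sum to at least $1$.
\item In each closed group $G$, set $\pi_i=c_i/\sum_{j\in G}c_j$. Any leftover rows form a last group with $\pi_i=0$.
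\item Run the rounding, restarting from $\vs^0$, until it returns a set with $|A|\ge k$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:count}
Let $f\in(0,1)$, and let $k\ge1$ be an integer with
\begin{equation}\label{eq:count}
k\le\beta\left(\frac1{1+p}-\frac{H\delta}f\right).
\end{equation}
Then each run succeeds with probability at least $1-f$, and the accepted set satisfies
\[
\Exp[\cE(\vw_A^-)]\le\frac{\sigma\max\{p,\Gamma\tau\}}{4(1-f)}\,\norm{\vr}^2 .
\]
\end{lemma}
\begin{proof}
We have $\pi_i\le c_i$, so Lemma~\ref{lem:error} applies to each run. Let $K$ be the number of closed groups. The caps in any group sum to less than $1+p$, so $K+1>\beta/(1+p)$. Exactly $K$ rows are nominated, and $|A|=K-J$, where $J$ counts the spared rows. By Lemma~\ref{lem:round}(a),
\[
\Exp[J]\le H\sum_ic_i\ell_i\le H\beta\delta .
\]
The second step is Chebyshev's sum inequality, since $c_i$ is a nonincreasing function of $\ell_i$ and the $\ell_i$ have mean $\delta$.

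If $|A|\le k-1$, then $J\ge K+1-k>H\beta\delta/f$ by \eqref{eq:count}. By Markov's inequality this has probability at most $f$. Finally, $\cE\ge0$, so conditioning on success multiplies its expectation by at most $1/(1-f)$.
\end{proof}

\begin{theorem}\label{thm:k}
Let $n\ge64d$ and let $1\le k\le n/9$ be an integer. For any $\mX$, and for suitable $p,\tau$ depending only on $n,d,k$, the algorithm discards at least $k$ rows and, for every $\vy$,
\[
\Exp[\norm{\mX\vw_A^--\vy}^2]\le
\left(1+\frac{k^2+4dk}{4\,(n-3k-4\sqrt{nd})^2}\right)\norm{\mX\vw_*-\vy}^2 .
\]
\end{theorem}
\begin{proof}
Let $\kappa=k/n$ and $\nu=1-2\kappa-\delta-2\eta$. Since $\kappa\le1/9$ and $\eta\le1/8$, we have $\nu>1/2$. Put $q=\kappa/\nu$, and let $p$ be the positive root of
\begin{equation}\label{eq:pq}
p(p+\delta)=q(p+2\delta).
\end{equation}
Take $\tau=(p+2\delta)/\Gamma$ and $f=2\eta$.

By \eqref{eq:pq}, $p-q=p\delta/(p+2\delta)\le\delta$. So $p\le2\kappa+\delta<1/4$ and $1-p-2\eta\ge\nu$. It follows that $\sigma\le4p/3\le1/3$, that $H\le28/9$, and that
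\[
\Gamma-1=\sigma\Big(2+\frac{5\sigma}4+\frac{\sigma^2}4\Big)\le\frac{22}9\sigma\le\frac{88}{27}p .
\]
We first verify \eqref{eq:count}. Using $\delta\le\eta/8$,
\[
\frac\beta n\ge p\Big(1-\frac{\Gamma\delta}{p+2\delta}\Big)
=q\Big(1-\frac{(\Gamma-1)\delta}{p+\delta}\Big)
\ge q\Big(1-\frac{88}{27}\delta\Big)\ge q\Big(1-\frac49\eta\Big).
\]
Also $1/(1+p)-H\delta/f\ge1-p-\frac{14}9\eta>0$. The product of these two lower bounds is at least $q(1-p-2\eta)\ge q\nu=\kappa$, as required.

Now we bound the error. Equation \eqref{eq:pq} is equivalent to $q(q+4\delta)=p(p+2\delta)+(p-q)^2$. So Lemma~\ref{lem:count} gives \eqref{eq:approx} with
\[
\epsilon=\frac{p(p+2\delta)}{4(1-p)(1-2\eta)}
\le\frac{q(q+4\delta)}{4\nu}
\le\frac{\kappa(\kappa+4\delta)}{4\nu^3}.
\]
By Bernoulli's inequality, $\nu^{3/2}\ge1-\frac32(2\kappa+\delta+2\eta)\ge1-3\kappa-4\eta>0$. Substituting $\kappa=k/n$ and $\eta=\sqrt{d/n}$ gives the theorem.
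\end{proof}

\noindent
Theorem~\ref{thm:k} already gives a tight approximation at $k=2\sqrt{nd}-O(d)$. Tuning the parameters for this case gives the left side of \eqref{eq:kstar}.

\begin{theorem}\label{thm:tight}
For any $\mX$, one can obliviously discard at least $k=\lfloor2\sqrt{nd}\rfloor-11d$ rows so that $\vw_A^-$ is a $(1+d/n)$-approximation for every $\vy$.
\end{theorem}
\begin{proof}
If $k\le0$, discard nothing. Otherwise $\eta<2/11$. Choose $p$ so that $\sigma=2\eta<1/2$, and take $\tau=p/\Gamma$ and $f=p$. The error factor in Lemma~\ref{lem:count} is then $\sigma p/(4(1-p))=\sigma^2/4=d/n$.

Since $pn-\Gamma d\le\beta\le pn$, the right side of \eqref{eq:count} is at least
\[
\frac{pn}{1+p}-(\Gamma+H)d
=\frac{\sigma n}{1+2\sigma}-(\Gamma+H)d
=2\sqrt{nd}-\Big(\frac8{1+2\sigma}+\Gamma+H\Big)d .
\]
The last parenthesis is a convex function of $\sigma\ge0$. It equals $11$ at $\sigma=0$ and $323/32<11$ at $\sigma=1/2$. So it is at most $11$, and \eqref{eq:count} holds.
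\end{proof}

\noindent
For constant $\epsilon$, define $\varphi(\epsilon)=2\sqrt{\epsilon+\epsilon^2}-2\epsilon=1-(\sqrt{1+\epsilon}-\sqrt\epsilon)^2$. This is the solution $p\in(0,1)$ of $p^2/(4(1-p))=\epsilon$.

\begin{theorem}\label{thm:relaxed}
Fix $\epsilon>0$ and $0<\kappa<\varphi(\epsilon)$. If $n/d$ exceeds a constant depending only on $\epsilon$ and $\kappa$, then for any $\mX$ one can obliviously discard at least $\kappa n$ rows so that $\vw_A^-$ is a $(1+\epsilon)$-approximation for every $\vy$.
\end{theorem}
\begin{proof}
Fix $p\in(\kappa,\varphi(\epsilon))$ and $\tau=p/\Gamma$. Run the rounding with $\pi_i=c_i$ and single-row groups, restarting until $|A|\ge\kappa n$. By Lemma~\ref{lem:error}, one run has expected excess error at most $\epsilon_0\norm{\vr}^2$, where $\epsilon_0=p^2/(4(1-p))<\epsilon$.

Let $t=(p-\kappa)n/2$. For large $n/d$, we have $\beta-t\ge pn-\Gamma d-t\ge\kappa n$. By Lemma~\ref{lem:round}(c), a run then fails with probability at most $(\sqrt n+Hd)/t\le2(\eta+H\delta)/(p-\kappa)$. For large $n/d$ this is at most $\min\{1/2,\,1-\epsilon_0/\epsilon\}$. Conditioning on success leaves expected excess error at most $\epsilon\norm{\vr}^2$.
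\end{proof}

\Cmt The restart test looks only at $|A|$. No label is revealed until a set has been accepted, and the bound on label complexity holds on every execution.

\section{Limits on Reducing Label Complexity}\label{sec:lower}

Our first lower bound holds for every set $A$, so knowing $\vy$ does not help. We allow row weights in $[1,\rho]$. Simple regression is $\rho=1$.

\begin{theorem}\label{thm:lower}
Let $n>d$, $\rho\ge1$, $0<\epsilon<1/3$ and $p=\varphi(\epsilon)$. There are $\mX$ and $\vy$, with $\vr\ne\mathbf0$, for which the following holds. Suppose the rows outside $A$ have rank $d$ and
\begin{equation}\label{eq:toomany}
|A|\ge(n-d)\Big(1-\frac{1-p}\rho\Big).
\end{equation}
Then regression on those rows, with any row weights in $[1,\rho]$, has excess error at least $\epsilon\norm{\vr}^2$. This inequality is strict if \eqref{eq:toomany} is strict.
\end{theorem}
\begin{proof}
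Note that $p<\varphi(1/3)=2/3$. Let $\lambda=1/(1-p)$ and $\va=(1,\ldots,1)\tp/\sqrt d$. Take $d$ \emph{heavy} rows, the standard basis vectors $\ve_1\tp,\ldots,\ve_d\tp$, each with label $1/\sqrt d$. Take $n-d$ \emph{light} rows equal to $\sqrt{\lambda/(n-d)}\,\va\tp$, each with label $0$. Then
\[
\norm{\mX\vw-\vy}^2=\norm{\vw-\va}^2+\lambda(\va\tp\vw)^2,
\qquad
\vw_*=\frac{1-p}{2-p}\,\va,
\qquad
\norm{\vr}^2=\frac1{2-p}.
\]
Let $\vw$ be the weighted regression on the surviving rows. Discarding two heavy rows would leave rank below $d$, so there are two cases.

Suppose exactly one heavy row $j$ is discarded. The surviving equations are then consistent, and $\vw$ solves them whatever the row weights. That is, $w_i=a_i$ for $i\ne j$ and $\va\tp\vw=0$. So $w_j-a_j=-\sqrt d$ and $\norm{\mX\vw-\vy}^2=d$. Hence
\[
\cE(\vw)/\norm{\vr}^2=d(2-p)-1\ge1-p>1/3>\epsilon .
\]

Suppose instead that only light rows are discarded. Then $\vw$ minimizes
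\[
\sum_{j=1}^d\omega_j(w_j-a_j)^2+\Lambda(\va\tp\vw)^2,
\qquad\text{where}\quad
0\le\Lambda\le\lambda\rho\Big(1-\frac{|A|}{n-d}\Big)\le1
\]
by \eqref{eq:toomany}. Setting the gradient to zero gives $w_j=a_j(1-\Lambda\,\va\tp\vw/\omega_j)$, and so
\[
\va\tp\vw=\frac1{1+\Lambda\sum_ja_j^2/\omega_j}\ge\frac1{1+\Lambda}\ge\frac12 .
\]
Since $\mX\tp\mX=\mI+\lambda\va\va\tp\succeq(1+\lambda)\va\va\tp$,
\[
\cE(\vw)\ge(1+\lambda)(\va\tp\vw-\va\tp\vw_*)^2
\ge\frac{2-p}{1-p}\Big(\frac12-\frac{1-p}{2-p}\Big)^2
=\frac{p^2}{4(1-p)}\cdot\frac1{2-p}=\epsilon\norm{\vr}^2 .
\]
If \eqref{eq:toomany} is strict, then $\Lambda<1$ and the conclusion is strict.
\end{proof}

\noindent
For $n\ge4d$, we may take $\epsilon=\delta$. Then
\[
(n-d)\varphi(\delta)=2n\eta(1-\eta)\,\frac{1+\eta}{\sqrt{1+\eta^2}+\eta}\le2\sqrt{nd}-2d .
\]
With $\rho=1$, an algorithm that always discards more rows than this has excess error above $\delta\norm{\vr}^2$ on every outcome, and hence in expectation. This proves the right side of \eqref{eq:kstar}. With $\rho=1+\sigma$, the threshold in \eqref{eq:toomany} is at most $n\sigma/(1+\sigma)+2\sqrt{nd}$, which proves the upper limit in \eqref{eq:weights}.

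\begin{theorem}\label{thm:lower-k}
Let $1\le k<2(n-d)/3$. Suppose an oblivious algorithm always discards at least $k$ rows, and $\vw_A^-$ is a $(1+\epsilon)$-approximation for all $\mX\in\R^{n\times d}$ and all $\vy$. Then
\[
\epsilon\ge\max\left\{\frac{k^2}{4(n-d)(n-d-k)},\ \frac{dk}{n(n-d)}\right\}\ge\frac{k^2+4dk}{8n^2}.
\]
\end{theorem}
\begin{proof}
The first bound is Theorem~\ref{thm:lower} with $\rho=1$ and $p=k/(n-d)$.

For the second, take $\mX=\mU$ with every $\ell_i=d/n$. For example, use the normalized discrete sine and cosine vectors of frequencies $1,\ldots,\lfloor d/2\rfloor$ as columns, together with the constant vector if $d$ is odd. Let $\vy$ be standard Gaussian, so $\Exp\norm{\vr}^2=n-d$. The set $A$ is independent of $\vy$. Fix $A$ and let $\mM=\sum_{i\notin A}\vu_i\vu_i\tp$. Then $\vw_A^-=\mM^{-1}\sum_{i\notin A}y_i\vu_i$ and $\vw_*=\sum_iy_i\vu_i$, so
\[
\Exp_\vy[\cE(\vw_A^-)]=\trace(\mM^{-1})-2d+d\ge\trace(\mI-\mM)=|A|\,d/n .
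\]
Here we used $1/\mu-1\ge1-\mu$ for each eigenvalue $\mu$ of $\mM$. Averaging the assumed guarantee over $\vy$ gives $\epsilon(n-d)\ge dk/n$.
\end{proof}

\section{Reducing Label Complexity by $\Omega(n)$}\label{sec:weights}

The obstacle in Theorem~\ref{thm:lower} is bias. We can remove it by scaling each row to offset its fractional deletion.

\begin{theorem}\label{thm:weights}
Fix $0<\sigma\le1$ and $0<\kappa<\sigma/(1+\sigma)-\sigma^2/4$. Suppose $n/d$ exceeds a constant depending only on $\sigma$ and $\kappa$. For any $\mX$, one can obliviously choose row weights in $[1,1+\sigma]$ and discard at least $\kappa n$ rows, so that weighted regression on the rest is a $(1+d/n)$-approximation for every $\vy$.
\end{theorem}
\begin{proof}
Let $p=\sigma/(1+\sigma)$. Choose $f\in(0,1/2]$ small enough that $\kappa'=p-\sigma^2/(4(1-f))$ exceeds $\kappa$. Set
\[
\tau=\frac{4(1-f)\delta}{\sigma(1+\sigma)},\qquad
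\pi_i=p\,(1-\ell_i/\tau)_+,\qquad
\omega_i=\frac1{1-\pi_i}\in[1,1+\sigma].
\]
Run the rounding with $\vv_i=\sqrt{\omega_i}\,\vu_i$, barrier $\theta=1/2$ and single-row groups, restarting until $|A|\ge\kappa n$.

Take $b_i=\sqrt{\omega_i}\,r_i$. Since $s_i^0\omega_i=1$, we have $\mB_0=\mI/2$, $\vz_0=\mU\tp\vr=\mathbf0$ and $h_i^0=2\omega_i\ell_i$. Also $\pi_i\ell_i\le p\tau/4$. By \eqref{eq:excess} and Lemma~\ref{lem:round}(b), the expected excess error of one run is at most
\[
\sum_i\omega_i^2\pi_i\ell_ir_i^2\le(1+\sigma)^2\,\frac{p\tau}4\,\norm{\vr}^2=(1-f)\,\delta\norm{\vr}^2 .
\]
For the count, $\sum_i\pi_i\ge p(n-d/\tau)=\kappa'n$ and $\sum_i\pi_ih_i^0\le2\sigma d$. Lemma~\ref{lem:round}(c) with $t=(\kappa'-\kappa)n$ bounds the failure probability by $(\eta+2\sigma\delta)/(\kappa'-\kappa)$. For large $n/d$ this is at most $f$, so conditioning on success leaves expected excess error at most $\delta\norm{\vr}^2$.
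\end{proof}

\Cmt With row weights that differ by at most $10\%$, \eqref{eq:weights} puts the limiting saving between $8.8\%$ and $9.1\%$ of the labels. Row weights in $[1,2]$ save $(1/4-o(1))n$ labels.

\section{Sampling in $O(nd^2)$ Time}\label{sec:time}

\begin{theorem}
The algorithms in Theorems~\ref{thm:k}, \ref{thm:tight}, \ref{thm:relaxed} and~\ref{thm:weights} run in expected time $O(nd^2)$ on every input.
\end{theorem}
\begin{proof}
A QR factorization gives $\mU$ and the leverage scores in time $O(nd^2)$. The probabilities and groups take $O(n)$, and forming and inverting $\mB_0$ takes $O(nd^2)$.

In one run, each $s_i$ changes at most twice. Each change is a rank-one update between positive definite matrices, so the Sherman--Morrison formula maintains $\mB(\vs)^{-1}$ in $O(d^2)$ per change. Computing $h_i$ for a nominated row also costs $O(d^2)$. A run therefore takes $O(nd^2)$. In all four theorems a run succeeds with probability at least $1/2$, so the expected number of runs is at most two.
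\end{proof}

\Cmt Choosing the rows costs no more, up to a constant, than solving the full regression by QR. In particular the runtime does not depend on the small leverage scores, which answers the request in \cite{GM} for an input-independent sampler.

\end{document}
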